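# Mixing Operator Cuts and Feasibility Cuts: The Deterministic Round Complexity of Strongly Monotone Variational Inequalities at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strongly monotone variational inequality in the unit ball of $\mathsf{R}^m$ is given by two oracles: one evaluates the operator, and the other separates points from the feasible set. This paper determines how often a deterministic algorithm must pass from one oracle to the other. A round consists of up to $P_q$ operator calls followed by up to $P_l$ separation calls, all chosen adaptively. Let $\chi=M/(\alpha\sqrt\epsilon)$, where $M$ bounds the operator, $\alpha$ is its modulus and $\sqrt\epsilon$ is the required distance to the solution. Suppose that $m\ge3$, $\chi\ge m^2$, $\epsilon\le10^{-4}$, $M\ge2\alpha$, and that the guaranteed inner radius of the feasible set lies between $1/\chi$ and $1/8$. Then the optimal number of rounds is, within absolute constant factors,

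$$1+\frac{m\ln\chi}{\min\{P_q,\ P_l,\ \ln(P_q+P_l)\}}.$$

Only oracle calls are counted.

**Key words:** Variational inequalities, Strong monotonicity, Separation oracle, Quadratic cuts, Oracle complexity.

**Résumé**

Une inéquation variationnelle fortement monotone est donnée par un oracle pour l'opérateur et par un oracle de séparation. Sous les hypothèses ci-dessus, le nombre d'alternances entre ces oracles dont a besoin un algorithme déterministe est établi à des constantes absolues près.

# 1 Introduction

Sharifi Mokhtarian [16] solves a strongly monotone variational inequality, over a set known through a separation oracle, by mixing linear feasibility cuts with the quadratic operator cuts of Lüthi and Büeler [11]. An operator cut is guaranteed to be valid only if it is generated at a feasible point, so each operator call is preceded by a separation call. The question studied here is whether the two kinds of calls have to be mixed so finely. It matters when the operator and the constraints are held by different parties, since each change of oracle is then an exchange between them.

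For deterministic algorithms at high accuracy, the answer is that runs of $P$ calls to the same oracle are worth about $\ln P$ perfectly mixed calls each. The formula in the abstract will be proved, under the assumptions listed there, for all run lengths (Theorem 5.2). In particular, a deterministic algorithm that uses the optimal order $m\ln\chi$ of calls must change oracle on the order of $m\ln\chi$ times. The lower bound already holds for gradient operators. The algorithm that attains it may evaluate the operator at infeasible points of the ball, and no bound on its arithmetic cost is claimed.

Several related bounds are known. When changes of oracle are free, $m\ln(1/\epsilon)$ is the optimal order of calls for convex minimization at high accuracy [14], and cutting plane methods extend to monotone operators [13]. Lower bounds for alternating between convex functions were proved by Arjevani and Shamir [1], for a restricted class of methods, and by Woodworth and Srebro [18], for proximal oracles. They require a dimension that grows with the accuracy.

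In a fixed dimension, the closest results concern batches of $P$ simultaneous calls to one oracle. Nemirovski [12] proved that the order $(m/\ln(mP))^{1/3}\ln(1/\epsilon)$ of batches is needed on the cube, and conjectured the order $m\ln(1/\epsilon)/\ln P$. Bubeck, Jiang, Lee, Li and Sidford [5] obtained about $\sqrt m$ on the ball, for randomized methods as well. In the present model the calls of a run depend on one another, so that a single run may contain a complete cutting plane method.

The proofs use the following earlier ideas.

- The algorithm works in a primal-dual space, as does projective splitting [6], with the affine functions that define the Fitzpatrick function [7]. It cuts at points of large depth [3, 8].
- The lower bound lets an adversary choose between inner and outer descriptions of its answers, as in Bárány and Füredi [2]. It also uses the constrained random walk of Lovett and Meka [10], and smoothing by infimal convolution as in [9].

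The Euclidean inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The symbols vol, conv and $\partial$ denote volume, convex hull and subdifferential. A convex body is a compact convex set of positive volume.

# 2 Problem Formulation and Basic Definitions

Let $\Omega^0$ be the closed unit ball of $\mathsf{R}^m$. The problem is

$$VI(\Gamma,T):\quad\text{find } y^*\in\Gamma\ \text{ with }\ \langle T(y^*),y-y^*\rangle\ge0\quad\forall y\in\Gamma.$$

The set $\Gamma\subset\Omega^0$ is closed and convex and contains a ball of radius $r>0$. The operator $T:\Omega^0\to\mathsf{R}^m$ is continuous and, for some $\alpha>0$, satisfies

$$\|T(x)\|\le M,\qquad\langle T(x)-T(y),x-y\rangle\ge\alpha\|x-y\|^2\qquad\forall x,y\in\Omega^0.$$

Taking two opposite unit vectors shows that $\alpha\le M$. The variational inequality has exactly one solution on each nonempty closed convex subset of $\Omega^0$.

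Both oracles accept any point $x\in\Omega^0$. The operator oracle returns $T(x)$. The separation oracle confirms that $x\in\Gamma$ if this is so. Otherwise it returns a unit vector $a$ such that every $y\in\Gamma$ satisfies

$$\langle a,y-x\rangle\le0.\tag{1}$$

**Definition 2.1** *An $\epsilon$-solution is a point $\hat y\in\Gamma$ with $\|\hat y-y^*\|^2\le\epsilon$.*

**Definition 2.2** *Let $P_q,P_l\ge1$ be integers. A round is a run of at most $P_q$ operator calls followed by a run of at most $P_l$ separation calls. Each call may depend on all earlier answers. The number $N^*(P_q,P_l)$ is the least $N$ for which some deterministic algorithm, given $m,\alpha,M,r,\epsilon$, finds an $\epsilon$-solution within $N$ rounds for every such problem and every separation oracle for it.*

Throughout,

$$\chi=\frac{M}{\alpha\sqrt\epsilon},\qquad G=\min\{P_q,\ P_l,\ \ln(P_q+P_l)\}.$$

The quadratic cut of [11, 16] is $\langle T(x),y-x\rangle+\alpha\|y-x\|^2\le0$ with $x\in\Gamma$, and it needs both oracles. The following theorem splits it into two inequalities, each of which needs only one.

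**Theorem 2.1** *Let $\Gamma'\subset\Omega^0$ be nonempty, closed and convex. A point $y\in\Gamma'$ solves $VI(\Gamma',T)$ if and only if there are $p\in\mathsf{R}^m$ and $s\in\mathsf{R}$ such that*

$$\langle T(x),y-x\rangle+\alpha\|y-x\|^2-s+\langle p,x\rangle\le0\qquad\forall x\in\Omega^0,\tag{2}$$

$$s-\langle p,x\rangle\le0\qquad\forall x\in\Gamma'.\tag{3}$$

*One may take $p=T(y)$ and $s=\langle T(y),y\rangle$.*

**Proof.** With this choice of $p$ and $s$, (2) is strong monotonicity and (3) is the variational inequality. Conversely, let $x$ be the solution of $VI(\Gamma',T)$ and add (2) and (3). Since $\langle T(x),y-x\rangle\ge0$, it follows that $y=x$. □

# 3 Depth

The depth of a point $w$ in a convex body $K$ is

$$\operatorname{dep}(K,w)=\inf_{a\ne0}\frac{\operatorname{vol}\{w'\in K:\langle a,w'-w\rangle\ge0\}}{\operatorname{vol}K}.$$

As an infimum of continuous functions of $w$, it attains its maximum on every nonempty compact set. By Grünbaum's theorem [8], the center of gravity of $K$ has depth at least $1/e$ in $K$.

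**Lemma 3.1** *(i) Let $\psi$ be convex and differentiable, with $\psi(w)\ge0$ and $\nabla\psi(w)\ne0$. Then*

$$\operatorname{vol}(K\cap\{\psi\le0\})\le(1-\operatorname{dep}(K,w))\operatorname{vol}K.$$

*(ii) If $w$ is the center of gravity of a convex body $K'\subset K$, then $\operatorname{vol}K'\le e\operatorname{dep}(K,w)\operatorname{vol}K$.*

**Proof.** In (i), $\psi(w')>0$ whenever $\langle\nabla\psi(w),w'-w\rangle>0$. In (ii), every closed half-space with $w$ on its boundary meets $K'$, and hence $K$, in volume at least $\operatorname{vol}K'/e$. □

# 4 Algorithm and Its Convergence

The algorithm localizes a triple $w=(y,p,s)\in\mathsf{R}^{2m+1}$. This space is the union of the two closed sets

$$\Sigma_q=\{s\le\langle p,y\rangle\},\qquad\Sigma_l=\{s\ge\langle p,y\rangle\},$$

called the sides of the operator oracle and of the separation oracle. Each oracle can cut at every point of its own side, whatever its answer may be.

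Below, $K^k$ is the localization set after $k$ calls, $Y^k$ is its projection on the $y$-space, and $X$ is the set of points confirmed to be feasible. The oracles take turns, with runs of exactly $P_q$ and $P_l$ calls.

**Algorithm**

**0.** (Initialization) Set $K^0=\Omega^0\times\{\|p\|\le M\}\times[-2M,8M]$, $X=\emptyset$ and $k=0$.

**1.** (Stopping test) If $X\ne\emptyset$ and $Y^k$ has diameter at most $\sqrt\epsilon$, return any point of $Y^k\cap\operatorname{conv}X$.

**2.** Let $\Sigma$ be the side of the oracle whose turn it is. Choose $w^k=(y^k,p^k,s^k)$ maximizing $\operatorname{dep}(K^k,\cdot)$ over $K^0\cap\Sigma$, and call that oracle at $x=y^k$.

**3.** Obtain $K^{k+1}$ from $K^k$ by adding one inequality for this $x$:

- after an operator call, add (2);
- if the separation oracle confirms that $x\in\Gamma$, add (3) and put $x$ in $X$;
- if it returns a vector $a$, add (1).

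Increase $k$ by one and return to Step 1.

The first lemma shows that the algorithm is well defined and correct.

**Lemma 4.1** *Let $0<\epsilon\le1$ and $\lambda=\alpha\epsilon/(40M)$. If the stopping test is passed, then $Y^k\cap\operatorname{conv}X$ is nonempty and consists of $\epsilon$-solutions. If it fails, then*

$$\operatorname{vol}K^k\ge\tfrac1{10}\,r^m\lambda^{2m+1}\operatorname{vol}K^0.\tag{4}$$

**Proof.** Suppose that the test is passed, and let $\Gamma'$ be $\Gamma$ or $\operatorname{conv}X$. Since $X\subset\Gamma'\subset\Gamma$, the triple given by Theorem 2.1 for $\Gamma'$ lies in $K^0$ and satisfies all the cuts. Thus $Y^k$ contains $y^*$ and meets $\operatorname{conv}X\subset\Gamma$. This proves the first assertion.

For the second, consider

$$C_-=\Gamma\times\{\|p\|\le M\}\times[-2M,-M],\qquad C_+=\Gamma\times\{\|p\|\le M\}\times[7M,8M].$$

Both sets lie in $K^0$, satisfy every cut (1), and have volume at least $r^m\operatorname{vol}K^0/10$. On $K^0$, the left side of (2) is at most $7M-s$.

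If $X=\emptyset$, there are no cuts (3). Then $C_+\subset K^k$, and (4) holds.

Otherwise $K^k$ contains two points whose $y$-components are more than $\sqrt\epsilon$ apart. Let $\bar w$ be their midpoint. The left side of every cut (2) is at most $-\alpha\epsilon/4$ at $\bar w$ and at most $9M$ on $C_-$. Moreover, $C_-$ satisfies every cut (3). Since $\lambda\le1/40$,

$$-(1-\lambda)\frac{\alpha\epsilon}4+9M\lambda\le0.$$

By convexity $(1-\lambda)\bar w+\lambda C_-\subset K^k$, which gives (4). □

**Lemma 4.2** *Suppose that a run of length $\max\{P_q,P_l\}$ and the run after it are both completed. Together they multiply the volume of the localization set by at most $e^{-G/4}$.*

**Proof.** At $w^k$, the left sides of the possible new cuts (1), (2), (3) equal $0$, $\langle p^k,y^k\rangle-s^k$ and $s^k-\langle p^k,y^k\rangle$. By the choice of $\Sigma$, the one that is added is nonnegative. Its gradient is nonzero, so Lemma 3.1(i) applies to every call.

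Put $P=P_q+P_l$ and $\delta=1/(e\sqrt P)$, and let $\Sigma$ be the side used in the first run. Suppose first that all points chosen in this run have depth at least $\delta$. Since $\ln x\le x/e$, the volume is multiplied by at most

$$e^{-\delta P/2}=e^{-\sqrt P/(2e)}\le P^{-1/4}.$$

Otherwise there is a localization set $K$ of the first run in which all points of $K^0\cap\Sigma$ have depth less than $\delta$. Consider the sets $K'\subset K$ to which Step 2 is applied in the second run.

If one of them has its center of gravity in $\Sigma$, Lemma 3.1(ii) gives $\operatorname{vol}K'\le e\delta\operatorname{vol}K=P^{-1/2}\operatorname{vol}K$.

If none has, all these centers lie on the side of the second oracle. Every point chosen in the second run then has depth at least $1/e$, and the volume is multiplied by at most $e^{-\min\{P_q,P_l\}/e}$. □

**Theorem 4.1** *For $m\ge1$ and $0<\epsilon\le1$, the algorithm returns an $\epsilon$-solution after at most*

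$$2+\frac{8(m+1)}{G}\ln\frac{40M}{\alpha\epsilon r}$$

*rounds.*

**Proof.** The first $N$ rounds contain at least $N-1$ disjoint pairs of runs of the kind treated in Lemma 4.2. If the test still fails after these rounds, (4) gives

$$\frac{(N-1)G}4\le\ln\frac{10}{r^m\lambda^{2m+1}}\le(2m+2)\ln\frac1{\lambda r}.\qquad\square$$

# 5 Lower Bound

An adversary will answer each run from a convex quadratic, corrected so as to agree with its earlier answers. After the run it moves to a new point on the graph of this quadratic. The tangent plane there, with its sign reversed, is the affine part of the quadratic used for the other oracle.

Given steps $b_0,\dots,b_{J-1}\in\mathsf{R}^n$, put $\sigma_j=(-1)^j$ and

$$c_j=\sum_{i<j}b_i,\qquad d_j=\sum_{i<j}\sigma_ib_i,\qquad A_j(x)=\sum_{i<j}\sigma_i\langle b_i,\,x-c_i-\tfrac12b_i\rangle.$$

Thus $A_j$ is affine with gradient $d_j$. The quadratic of run $j$ and its tangent plane at $c_j+u$ are

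$$q_j(x)=\sigma_jA_j(x)+\tfrac12\|x-c_j\|^2,\qquad\tau_{j,u}(x)=\sigma_jA_j(x)+\langle u,x-c_j\rangle-\tfrac12\|u\|^2.$$

The following lemma chooses the steps.

**Lemma 5.1** *Let $n,J\ge1$ and $P\ge2$ be integers, and let*

$$\beta=\frac1{36n}\,P^{-2^{23}J/n}.\tag{5}$$

*Suppose that, for each $j<J$, a set $U_j\subset\mathsf{R}^n$ of at most $3P$ vectors is given as an arbitrary function of $b_0,\dots,b_{j-1}$. Then the steps can be chosen so that $\|c_j\|\le1$ and $\|d_j\|\le1$ for all $j\le J$ and, for all $j<J$ and $u\in U_j$,*

$$\sigma_jA_J(c_J)-\tau_{j,u}(c_J)\ge\beta,\qquad q_j(c_j+u)-\sigma_jA_J(c_j+u)\ge\beta.\tag{6}$$

**Proof.** Let $E_j=\sum_{l\ge j}(-1)^{l-j}\|b_l\|^2$. Expanding the definitions shows that the two left sides in (6) equal

$$\tfrac12E_j+\tfrac12\|u\|^2+\sum_{l\ge j}\langle\sigma_j(d_l-d_j)-u,\,b_l\rangle,\tag{7}$$

$$\tfrac12E_j+\tfrac12\|u\|^2+\sigma_j\sum_{l\ge j}\sigma_l\langle c_l-c_j-u,\,b_l\rangle.\tag{8}$$

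Put $L=\lfloor n/(2^{19}\ln P)\rfloor$.

*Case 1: $L=0$.* Let $\mu=(3P)^{-1/n}/16$ and $R_j=\mu^j/2$. By comparison of volumes, $3P$ balls of radius $8R_{j+1}$ cannot cover a ball of radius $R_j$. So there is a step $b_j$ with $\|b_j\|\le R_j$ at distance at least $8R_{j+1}$ from every point of $U_j$. The lengths of these steps sum to at most 1.

For $u\in U_j$, put $D=\|u-b_j\|$ and $S=\sum_{l>j}\|b_l\|$. Then $S\le2R_{j+1}\le D/4$. Separating the terms with $l=j$ shows that (7) and (8) are at least

$$\tfrac12D^2-\tfrac12S^2-(D+S)S\ge\tfrac18D^2\ge\mu^{2J}.$$

Since $n<2^{19}\ln P$, one has $\ln(1/\mu)\le2^{21}(\ln P)/n$. Hence $\mu^{2J}\ge\beta$.

*Case 2: $L\ge1$.* Epoch $k$ consists of the indices $j<J$ with $kL\le j<(k+1)L$. Put $\rho_k=8^{-k}/(3\sqrt L)$. Let $e_j=\rho_k^2$ for $j$ in epoch $k$, and let $e_J=0$. The lengths of the steps are fixed by

$$\|b_j\|^2=e_j+e_{j+1}.$$

Then $E_j=\rho_k^2$ and $\|b_j\|\le2\rho_k$ in epoch $k$. The steps of one epoch will be mutually orthogonal. Therefore $\|c_j\|$ and $\|d_j\|$ are at most $\sum_k2\sqrt L\rho_k<1$.

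Suppose that the epochs before epoch $k$ have been chosen. An index of epoch $k-h$ is said to have age $h$. For each $h$ with $1\le h\le k$ and $2^h\le L$, mark every $2^h$-th index of age $h$, beginning with the first. Let $W$ be spanned by the vectors $c_{kL}-c_i$ and $d_{kL}-d_i$ with $i$ marked. Then

$$\dim W\le2\sum_{h\ge1}\frac{2L}{2^h}=4L.$$

For $j$ of age $h\ge1$, let $c_j'$ and $d_j'$ be the projections of $c_{kL}-c_j$ and $d_{kL}-d_j$ on $W^\perp$. They satisfy

$$\|c_j'\|,\ \|d_j'\|\le2^{h+2}\rho_{k-h}.\tag{9}$$

Indeed, if $2^h\le L$, fewer than $2^h$ steps separate $j$ from a marked index of its epoch. If $2^h>L$, all the steps from $j$ on have total length at most $\frac{16}7L\rho_{k-h}$.

A *test* belonging to an index $j$ of age $h\ge0$ is a sum

$$Z=\sum_{l\text{ in epoch }k,\ l\ge j}\eta_l\langle w,b_l\rangle,\qquad w\ne0,$$

of one of the following kinds:

- $w\in U_j$, and either $\eta_l\equiv1$ or $\eta_l\equiv\sigma_l$;
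- $h\ge1$, $w=d_j'$ and $\eta_l\equiv1$;
- $h\ge1$, $w=c_j'$ and $\eta_l\equiv\sigma_l$.

There are at most $7PL$ tests of each age. The vector $w$ of a test is known before the first step that enters its sum. It will be shown that the steps of epoch $k$ can be chosen in $W^\perp$, mutually orthogonal, so that every test satisfies

$$|Z|\le2^{h-5}\rho_k\|w\|.\tag{10}$$

The steps are drawn at random, one after another. A test becomes *frozen* when its partial sum reaches $z_0=2^{h-6}\rho_k\|w\|$ in absolute value. If more than $L$ tests are frozen, the attempt is abandoned.

Otherwise consider the subspace orthogonal to $W$, to the earlier steps of the epoch, and to the vectors of the frozen tests. Its dimension is at least $n-6L\ge n/2$. The next step is the sum of an orthonormal basis of this subspace, taken with independent random signs and scaled to the prescribed length. The experiment has finitely many outcomes, and the sum of a frozen test no longer changes.

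Conditionally on the past, the inequality $\cosh x\le e^{x^2/2}$ gives, for every real $t$,

$$\mathsf E\,e^{t\langle w,b_l\rangle}\le e^{t^2V/2},\qquad V=8\rho_k^2\|w\|^2/n.$$

Moreover,

$$\frac{z_0^2}{2V}=\frac{4^hn}{2^{16}}\ge8\cdot4^hL\ln P.$$

By the maximal inequality for the exponential supermartingale, a test of age $h$ becomes frozen with probability at most $2e^{-z_0^2/(2LV)}\le2P^{-8\cdot4^h}$. The expected number of frozen tests is therefore at most

$$\sum_{h\ge0}14PL\,P^{-8\cdot4^h}\le28LP^{-7}<L/4.$$

So the attempt is abandoned with probability less than $1/4$.

Likewise, the probability that some single term of some test reaches $z_0$ in absolute value is at most

$$\sum_{h\ge0}14PL^2\,P^{-8L4^h}\le28L^2\,2^{1-8L}<1/4.$$

Hence there is an outcome in which neither event occurs. In that outcome $|Z|\le2z_0$ for every test, which is (10). Fix it and pass to the next epoch.

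It remains to estimate (7) and (8). Let $j$ be in epoch $k$ and $u\in U_j$. By (10), applied to the epochs $k+h$, the inner products with $u$ contribute in absolute value at most

$$\sum_{h\ge0}2^{h-5}8^{-h}\rho_k\|u\|\le\tfrac12\rho_k\|u\|.$$

The inner products with $d_l-d_j$ or $c_l-c_j$ vanish in epoch $k$, by orthogonality. In each later epoch their sum is, up to sign, the test of $d_j'$ or $c_j'$ for that epoch, since its steps are orthogonal to one another and to its subspace $W$. By (9) and (10) they contribute at most

$$\sum_{h\ge1}2^{h-5}8^{-h}\rho_k\cdot2^{h+2}\rho_k=\tfrac18\rho_k^2.$$

Thus (7) and (8) are at least

$$\tfrac38\rho_k^2+\tfrac12\|u\|^2-\tfrac12\rho_k\|u\|\ge\tfrac14\rho_k^2\ge\frac{64^{-J/L}}{36n}\ge\beta,$$

where the last inequality uses $L\ge n/(2^{20}\ln P)$. □

The next lemma turns the steps into two convex functions. Points of $\mathsf{R}^{n+1}$ are written $z=(x,\xi)$ with $\xi\in\mathsf{R}$.

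**Lemma 5.2** *Let $n,N\ge1$ and $P\ge2$, and let $\beta$ be given by (5) with $J=2N$. Consider a deterministic procedure with $N$ rounds. Each round consists of at most $P$ requests for the value and gradient of a function $f$, followed by at most $P$ such requests for a function $g$.*

*There are convex, continuously differentiable, 2-Lipschitz functions $f_1,f_{-1},g$ on $\mathsf{R}^{n+1}$ such that the procedure receives the same answers for $(f_1,g)$ as for $(f_{-1},g)$. Moreover, there is a vector $c$ with $\|c\|\le1$ such that, for $\omega=\pm1$ and $z_\omega=(c,-\omega)$,*

$$(f_\omega+g)(x,\xi)\ge\frac\beta2\,\omega\xi-\frac\beta8\quad\forall(x,\xi),\qquad(f_\omega+g)(z_\omega)\le-\frac\beta2,\qquad-2\le g(z_\omega)\le0.\tag{11}$$

**Proof.** *Smoothing.* Let $\nu=\beta/16$ and

$$\varphi(z)=\max_{\|p\|\le2}\Big\{\langle p,z\rangle-\frac\nu2\|p\|^2\Big\}.$$

This function is convex, differentiable and 2-Lipschitz, with $\varphi(0)=0$ and $\varphi(z)\ge2\|z\|-2\nu$. Let $\Phi$ be a finite convex function that has an affine minorant $a$ with $\|\nabla a\|^2\le2$. Put

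$$\hat\Phi(z)=\min_{z'}\{\Phi(z')+\varphi(z-z')\}.\tag{12}$$

The minimum is attained, and $z'$ attains it exactly when $\nabla\varphi(z-z')\in\partial\Phi(z')$. The convex function $\hat\Phi$ is touched from above at $z$ by $\Phi(z')+\varphi(\cdot-z')$. So it is differentiable there, with gradient $\nabla\varphi(z-z')$. It is thus continuously differentiable and 2-Lipschitz. Also

$$a-\nu\le\hat\Phi\le\Phi.\tag{13}$$

Suppose that $\Phi$ is replaced by another such function with the same value at $z'$, and with $\nabla\hat\Phi(z)$ as a subgradient there. Then $z'$ is still a minimizer, so the value and gradient of the smoothed function at $z$ do not change.

*The answers.* Number the runs $j=0,\dots,J-1$, so that the even runs address $f$. By truncation, the procedure may be assumed to respect its limits for every sequence of answers. For each of the two functions a separate list of records $(x_i,\tau_i)$ is kept. Here $x_i\in\mathsf{R}^n$, the function $\tau_i$ is affine, and

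$$\tau_k(x_i)\le\tau_i(x_i)\quad\text{for all records } i,k\text{ of the list}.\tag{14}$$

Consider a request in run $j$, and the list of the function addressed. Take the convex hull of the epigraph of $q_j$ and of the upward vertical rays from the points $(x_i,\tau_i(x_i))$. These closed convex sets have the same recession cone, so the hull is closed [15, Corollary 9.8.1]. It is the epigraph of a convex function $H\le q_j$, which is bounded below by $\sigma_jA_j$ minus a constant. Put

$$F=\max\{H,\ \max_i\tau_i\}.$$

By (14), $F(x_i)=\tau_i(x_i)$ for every record. Let $\Phi(x,\xi)=F(x)+\frac\beta2|\xi|$ if $j$ is even, and $\Phi(x,\xi)=F(x)$ if $j$ is odd. The request is answered with the value and gradient of $\hat\Phi$.

Let $(x',\xi')$ be a minimizer in (12), and let $p\in\partial F(x')$ consist of the first $n$ components of the gradient returned. The record $(x',\tau')$ with

$$\tau'=F(x')+\langle p,\cdot-x'\rangle$$

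is added to the list. This preserves (14), because $\tau'\le F$ and $\tau_i\le F$.

Two vectors are associated with the new record.

(a) By the formula for the subdifferential of a maximum, $\tau'$ is a convex combination of earlier functions $\tau_i$ and of one affine minorant of $H$. This minorant lies below $q_j$, and hence below the tangent plane $\tau_{j,u}$ with the same gradient. This defines $u$.

(b) By the definition of $H$, there are a vector $u'$ and convex weights with

$$x'=\lambda_0(c_j+u')+\sum_i\lambda_ix_i,\qquad\tau'(x')\ge H(x')\ge\lambda_0q_j(c_j+u')+\sum_i\lambda_i\tau_i(x_i).$$

Let $U_j$ consist of $0$ and of all vectors $u,u'$ arising in run $j$, so that $|U_j|\le3P$. Once a rule for all choices is fixed, $U_j$ is a function of $b_0,\dots,b_{j-1}$. (If $\|d_i\|>1$ for some $i\le j$, simply put $U_j=\{0\}$.) Choose the steps by Lemma 5.1, and write $c=c_J$ and $A=A_J$.

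*The final functions.* Let $\sigma=1$ for the list of $f$ and $\sigma=-1$ for the list of $g$. By (6), (a), (b) and induction along the list, every record satisfies

$$\tau_i(c)\le\sigma A(c)-\beta,\qquad\tau_i(x_i)\ge\sigma A(x_i).\tag{15}$$

Let $\ell_f$ and $\ell_g$ be the maxima of the affine functions in the two lists, with the value $-\infty$ for an empty list. Put

$$\Phi_\omega(x,\xi)=\max\Big\{\ell_f(x)+\frac\beta2|\xi|,\ A(x)+\frac\beta2\omega\xi\Big\},\qquad\Phi_0(x,\xi)=\max\{\ell_g(x),\,-A(x)\},$$

and let $f_\omega=\hat\Phi_\omega$ and $g=\hat\Phi_0$.

Consider a request to $f$, with minimizer $(x',\xi')$ and record $(x',\tau')$. Then $\Phi_\omega(x,\xi)\ge\tau'(x)+\frac\beta2|\xi|$ everywhere. By (14) and (15), equality holds at $(x',\xi')$. So $\Phi_\omega$ has there the value and the subgradient that were used for the answer. The answer is therefore correct for both $f_1$ and $f_{-1}$. The same argument applies to $g$.

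The first inequality in (11) follows from (13), with the minorants $A(x)+\frac\beta2\omega\xi$ and $-A(x)$. By (15),

$$\Phi_\omega(z_\omega)=A(c)-\beta/2,\qquad\Phi_0(z_\omega)=-A(c),$$

and this gives the second. Finally, (6) with $j=0$ and $u=0$ gives $A(c)\ge0\ge A(0)$. Since $\|c\|\le1$ and $\|d_J\|\le1$, it follows that $0\le A(c)\le1$. The last assertion in (11) now follows from (13). □

**Theorem 5.1** *Let $m\ge3$, $0<\epsilon\le10^{-4}$, $M\ge2\alpha$ and $0<r\le1/8$. Then*

$$N^*(P_q,P_l)\ge2^{-26}\,\frac mG\,\ln\frac{\chi}{30000\,m}.$$

*The bound remains valid if $T$ is known to be the gradient of a convex function and a ball of radius $1/8$ contained in $\Gamma$ is given.*

**Proof.** The logarithm may be assumed positive. Put $n=m-2$ and $\theta=3\sqrt\epsilon\le0.03$, and write $y=\theta(z,t)$ with $z=(x,\xi)\in\mathsf{R}^{n+1}$. For functions as in Lemma 5.2, let $(F_1,F_2)$ be one of the pairs

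$$(f_\omega,\ g),\qquad(f_\omega+g,\ 0),\qquad(0,\ f_\omega+g).\tag{16}$$

In each case $F_1$ and $F_2$ are 4-Lipschitz, and $-2\le F_2(z_\omega)\le0$ by (11). Define

$$T(y)=\frac M{10}\big(\nabla F_1(z),\,1\big)+\alpha y,\qquad\Gamma=\{y\in\Omega^0:\ t\ge F_2(z)\}.$$

At an infeasible point, the separation oracle returns the unit vector in the direction $(\nabla F_2(z),-1)$.

The operator is continuous and strongly monotone with modulus $\alpha$, and $\|T\|\le M\sqrt{17}/10+\alpha\le M$. Also $F_2(z)\le4\|z\|+6$ and $3/4-\sqrt{17}/8>6\theta$. Hence $\Gamma$ contains the ball of radius $1/8$ centered at $(0,\dots,0,3/4)$.

Put $\gamma=30/\chi$ and

$$\Psi(z,t)=F_1(z)+t+\frac\gamma2\|(z,t)\|^2.$$

Then $T$ is the gradient of $y\mapsto\frac{M\theta}{10}\Psi(y/\theta)$, so the solution minimizes this function over $\Gamma$. The point $(z_\omega,F_2(z_\omega))$ has squared norm at most 6 and corresponds to a feasible $y$. By (11), the coordinate $\xi^*$ of the solution satisfies

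$$\frac\beta2\,\omega\xi^*-\frac\beta8\le-\frac\beta2+3\gamma.$$

If $\beta\chi\ge720$, this gives $\omega\xi^*\le-1/2$. The solutions for $\omega=1$ and $\omega=-1$ are then at least $\theta=3\sqrt\epsilon$ apart, and no point is an $\epsilon$-solution of both problems.

Now let an algorithm with $N$ rounds be correct. For each pair in (16) it defines a procedure as in Lemma 5.2, with $N'$ rounds and run length $P$, where respectively

$$(N',P)=(N,\ P_q+P_l),\qquad(NP_q,\ 2),\qquad(NP_l,\ 2).$$

For the second pair $\Gamma$ is known, and each operator call is simulated by one round. For the third pair $T$ is known, and each separation call is simulated by one round.

The output does not depend on $\omega$, so $\beta\chi<720$ in all three cases. By (5),

$$N'\ln P>2^{-24}\,n\ln\frac{\chi}{25920\,n}\ge2^{-26}\,m\ln\frac{\chi}{30000\,m}.$$

The smallest of the three values of $N'\ln P$ is at most $NG$. □

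The two bounds can now be combined.

**Theorem 5.2** *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Suppose that*

$$m\ge3,\qquad\chi\ge m^2,\qquad0<\epsilon\le10^{-4},\qquad M\ge2\alpha,\qquad1/\chi\le r\le1/8.$$

*Then, for all integers $P_q,P_l\ge1$ and with $G=\min\{P_q,P_l,\ln(P_q+P_l)\}$,*

$$\kappa_1\Big(1+\frac{m\ln\chi}{G}\Big)\le N^*(P_q,P_l)\le\kappa_2\Big(1+\frac{m\ln\chi}{G}\Big).$$

**Proof.** Since $M/(\alpha\epsilon)\le\chi^2$ and $\chi\ge9$, one has $40M/(\alpha\epsilon r)\le\chi^5$. The upper bound follows from Theorem 4.1.

At least one round is needed, because two admissible feasible sets may be disjoint. If $\chi\ge30000^4$, then $\chi/(30000m)\ge\chi^{1/4}$, and Theorem 5.1 gives the lower bound. Otherwise $m\ln\chi/G$ is bounded by an absolute constant, and $N^*\ge1$ suffices. □

The lower bound also applies when an algorithm chooses the lengths of its runs as it proceeds.

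**Corollary 5.1** *Under the assumptions of Theorem 5.2, suppose that a deterministic algorithm always finds an $\epsilon$-solution with at most $Q$ calls, forming at most $S\le Q$ maximal runs of calls to the same oracle. Then*

$$S\ln(4Q/S)\ge\tfrac12\kappa_1\,m\ln\chi.$$

*In particular, if $Q\le Cm\ln\chi$, then $S\ge\kappa\,m\ln\chi$, where $\kappa>0$ depends only on $C$.*

**Proof.** Divide the runs into pieces of length at most $\lceil Q/S\rceil$. At most $2S$ pieces are needed, and each fits in one round with $P_q=P_l=\lceil Q/S\rceil$. For these lengths $G\le\ln(4Q/S)$, so Theorem 5.2 gives the inequality.

If $Q\le Cm\ln\chi$, the ratio $x=Q/S$ satisfies $x\le(2C/\kappa_1)\ln(4x)$. It is therefore bounded in terms of $C$, and the second assertion follows. □

**Remark.** Only one of the two oracles needs long runs. Under the assumptions of Theorem 5.2, take $P_l=P\ge2$ and $P_q=\lceil\ln P\rceil$. The algorithm then uses $O(1+m\ln\chi/\ln P)$ rounds and only $O(m\ln\chi+\ln P)$ operator calls. The roles of the oracles can be exchanged.

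**Remark.** The hard problems are built from the requests of the algorithm, so the lower bound says nothing about randomized methods. These can be expected to do better with long runs. Random sampling gives access to the entropic barrier [4], whose parameter is $O(m)$, and path-following for monotone inclusions takes $O(\sqrt m\ln(1/\epsilon))$ steps with such a barrier [17]. This is not pursued here.
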